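# Latent Factor Inference with Missing Observations: An Exact Threshold in Overlap and Error Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much unknown error correlation is compatible with inference in a partially observed factor model. Xiong and Pelger (2023) obtain normal limits for the loadings when any two units share a fixed fraction of the periods and $\sqrt T/N\to0$. We show that a trimmed version of their estimator has the same expansion when a capped average of the error covariances vanishes, even if the overlap is a vanishing fraction of the sample. The cap depends on the missing pattern, and the resulting threshold is exact over $\ell_q$ classes of covariances. On dense connected patterns, which may depend on both factors and loadings, a second estimator also removes the variance correction terms. Under dependence of finite range it needs no restriction on the relative growth of $N$ and $T$.

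## 1 Introduction

Economic panels are seldom complete, and their errors are seldom uncorrelated. Firms enter and leave a sample while sharing industry shocks. States adopt policies at different dates while sharing shocks with their neighbors. The two problems interact, because the correlation between two units can only be seen in periods when both are observed.

Theorem 2 of Xiong and Pelger (2023), henceforth XP, gives limit distributions for the loadings, factors and common components under general missing patterns. It requires overlaps proportional to $T$ and summable error covariances. It also requires $\sqrt T/N\to0$ for the loadings and, in addition, $\sqrt N/T\to0$ for the factors. The limiting variances contain correction terms caused by the missing entries.

We improve this theorem in three steps. First, we weaken its conditions on growth and overlap. Let $m$ be the smallest overlap between two units, $n$ the effective number of observations per unit, and $\tau_{ik}$ the size of the error covariance between units $i$ and $k$. If sample covariances have $h\ge2$ moments, Theorem 1 recovers the XP expansions at the rate $\sqrt n$ provided that

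$$
\kappa=\max_i\frac1N\sum_{k=1}^N\min\{K,\sqrt n\,\tau_{ik}\}\to0,\qquad K=(n/m)^{h/(2h-2)}.\tag{1}
$$

The covariances may change over time, and the correlated pairs are unknown. The table lists special cases, where "dense" means $m\asymp T$.

| Pattern | Error covariances | (1) holds if |
|---|---|---|
| Dense | summable rows, as in XP | $\sqrt T/N\to0$ |
| Dense | rows bounded in $\ell_q$, $q<1$ | $T^{q/2}/N\to0$ |
| Dense | geometric decay in an unknown order | $(\log T)/N\to0$ |
| Dense | $R$ nonzero entries per row | $R/N\to0$ |
| Observed at random with probability $\rho$ | $R$ nonzero entries per row, $h=4$ | $R\min\{\rho^{-2/3},\sqrt{\rho T}\}/N\to0$ |

Second, Theorem 2 shows that the implied threshold cannot be improved by any estimator, not even by a logarithm. Thin overlap therefore has a cost beyond the loss of observations: it hides correlations that are large enough to bias the loadings.

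Third, Theorem 3 removes the correction terms on dense connected patterns. The loadings then behave as if the factors were observed, and conversely. Some pairs of units may never be observed together. One consequence is a $\sqrt T$ test for the average treatment effect on a single unit, with a number of controls that may grow arbitrarily slowly.

The paper relates to three literatures. In factor analysis with missing data, Jin, Miao and Su (2021) treat random missingness, and Bai and Ng (2021) and Cahan, Bai and Ng (2023) use complete blocks. The work closest to Theorem 3 is Su and Wang (2025), who give the distribution theory of least squares under general patterns. On a complete panel these estimators reduce to principal components, so they carry the bias behind the condition $\sqrt T/N\to0$ of Bai (2003). Lei and Ross (2026) allow general patterns in short panels, with cohort means as the target.

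In low-rank estimation, Yan, Chen and Fan (2024) and Huang and Gu (2026) allow vanishing sampling rates under random sampling and independent noise. Zhang, Cai and Wu (2022) correct a covariance matrix on a known set of entries. Low-rank plus sparse decompositions allow an unknown set and provide error bounds (Agarwal, Negahban and Wainwright, 2012; Chai and Fan, 2024). For limit distributions with unknown $\ell_q$-sparse covariances, the closest result is Theorem 3.5 of Bai and Liao (2012). It concerns complete stationary panels and assumes $q<1/2$ and $T=o(N^{2-2q})$. For bounded $\ell_q$ rows and dense patterns, our condition is $T=o(N^{2/q})$.

Our tools come from robust estimation and instrumental variables. Rowwise trimming within a gradient iteration is used by Yi et al. (2016). The cost of trimming under moment bounds is familiar from Steinhardt, Charikar and Valiant (2018), and capped sums measure sparsity in Ren et al. (2015). Our moments are tetrad conditions of the kind used by Madansky (1964). We combine them through Jacobi's representation of least squares as an average of exactly identified fits.

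Section 2 presents the model and estimator, and Section 3 the assumptions. Section 4 contains the expansion and the threshold. Section 5 removes the correction terms, and Section 6 considers treatment effects. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

The outcomes are
$$Y_{is}=C_{is}+e_{is},\qquad C_{is}=\Lambda_i^\top F_s,\qquad i\le N,\ s\le T.$$
The number of factors $r$ is fixed and known, and $N,T\to\infty$. Inference concerns a given unit $j$ and period $t$. Set
$$\Sigma_\Lambda=\Lambda^\top\Lambda/N,\qquad \Sigma_F=F^\top F/T,\qquad \tau_{ik}=\max_s|\mathbb E e_{is}e_{ks}|.$$
We write $|\cdot|$ for the Euclidean or Frobenius norm and $P_X$ for the projection on the columns of $X$. The norm $\|X\|_p$ is the $p$th root of the average of $|X_i|^p$ over the rows of $X$. Throughout, $M$ is a large fixed constant.

### 2.2 Missing Observations

We observe $Y_{is}$ when $W_{is}=1$, and we condition on $W$. Let $Q_{ik}=\{s:W_{is}W_{ks}=1\}$ and $N_s=\sum_iW_{is}$. Define
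$$m=\min_{i,k}|Q_{ik}|,\qquad \pi_{is}=\frac1N\sum_k\frac{W_{is}W_{ks}}{|Q_{ik}|},\qquad n=\frac1{\max_{i,s}\pi_{is}}.$$
Since $\sum_s\pi_{is}=1$ and $\pi_{is}\le1/m$, we have $m\le n\le T$. In the XP theorem all three have the same order. If entries are observed independently with probability $\rho$, and $\min(\rho N,\rho^2T)/\log(NT)\to\infty$, then $m\asymp\rho^2T$ and $n\asymp\rho T$ with probability tending to one.

Let $G_s=\frac1N\sum_iW_{is}\Lambda_i\Lambda_i^\top$ and $B_i=\frac1T\sum_sW_{is}F_sF_s^\top$. The errors of the infeasible regressions on the true factors and on the true loadings are
$$u_i^O=B_i^{-1}\frac1T\sum_sW_{is}F_se_{is},\qquad v_s=G_s^{-1}\frac1N\sum_iW_{is}\Lambda_ie_{is}.$$

### 2.3 Estimator

Following XP, let $\tilde\Sigma_{ik}$ be the average of $Y_{is}Y_{ks}$ over $Q_{ik}$. Let $\tilde\Lambda$ be $\sqrt N$ times the $r$ leading eigenvectors of $\tilde\Sigma$, and put $\tilde D=\tilde\Lambda^\top\tilde\Sigma\tilde\Lambda/N^2$.

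For $L\in\mathbb R^{N\times r}$, $y\in\mathbb R^N$ and a tuple of units $A=(a_1,\dots,a_r)$, define
$$\Delta_{iA}(L,y)=\det\begin{pmatrix}L_A&y_A\\L_i^\top&y_i\end{pmatrix},$$
where the subscript $A$ selects rows. This determinant vanishes when $y$ lies in the column space of $L$. Each of the $N^{r+1}$ tuples $\alpha=(A,k)$ gives a *pairwise moment* for unit $i$:
$$\psi_{i\alpha}(L)=\frac{\det\tilde\Lambda_A}{r!}\,\tilde\Lambda_k\,\Delta_{iA}(L,\tilde\Sigma_{\cdot k}).\tag{2}$$

Fix a trimming fraction $\beta$ and start at $L=\tilde\Lambda$.

1. For each $i$, set to zero the $\lfloor\beta N^{r+1}\rfloor$ moments of largest norm, breaking ties by index. Let $\Psi_i(L)$ be the resulting average over all tuples.
2. Replace $L$ by $L+\gamma\Pi\Psi(L)$, where $\Pi=I-P_{\tilde\Lambda}$ and $\gamma=1/(2\operatorname{tr}\tilde D)$.
3. Stop after $\lceil\log^2T\rceil$ repetitions and call the result $\hat\Lambda$. Obtain $\hat F_s$ by regressing the observed outcomes of period $s$ on $\hat\Lambda$, and set $\hat C_{is}=\hat\Lambda_i^\top\hat F_s$.

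For fixed $r$ this takes polynomial time. With $\beta=0$ it returns the XP estimator.

### 2.4 Illustration

Take one factor, $\Lambda_i=1$, and unit variances, and let a group of $R=o(N)$ units share one further shock. Scale the leading population eigenvector to equal $1$ outside the group. Its value $a$ inside the group solves $a-1=Ra/(N-R+Ra)$. Principal components thus have a bias of order $R/N$, which prevents centered inference unless $R\sqrt T/N\to0$.

Here the moment (2) is proportional to $L_a\tilde\Sigma_{ik}-L_i\tilde\Sigma_{ak}$. At the true loadings it is centered noise of order $m^{-1/2}$, except for a fraction at most $R/N$ of the tuples. Trimming controls these tuples. It also removes some valid moments, which can shift the average by $\beta^{1-1/h}m^{-1/2}$. This shift is $o(n^{-1/2})$ exactly when $K\beta\to0$, which explains the cap in (1).

## 3 Assumptions

Let $\bar\tau_{ik}$ be the average of $\mathbb Ee_{is}e_{ks}$ over $Q_{ik}$. Then
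$$\tilde\Sigma_{ik}=\Lambda_i^\top\Sigma_F\Lambda_k+\bar\tau_{ik}+\xi_{ik},\qquad \xi_{ik}=\Lambda_k^\top\varphi_{ik}+\zeta_{ik},$$
where
$$\varphi_{ik}=\frac1{|Q_{ik}|}\sum_{s\in Q_{ik}}F_sY_{is}-\Sigma_F\Lambda_i,\qquad \zeta_{ik}=\frac1{|Q_{ik}|}\sum_{s\in Q_{ik}}Y_{is}e_{ks}-\bar\tau_{ik}.$$
The XP expansion of the loadings, including its correction term, and the correction term for the factors are
$$u_i^P=\Sigma_F^{-1}\Sigma_\Lambda^{-1}\frac1N\sum_k\Lambda_k\Lambda_k^\top\varphi_{ik},\qquad g_t=G_t^{-1}\frac1N\sum_iW_{it}\Lambda_i\,F_t^\top u_i^P.$$

**Assumption P.** The loadings are deterministic, and $m\to\infty$.

1. $|\Lambda_i|$, $\mathbb E|F_s|^2$ and $\mathbb Ee_{is}^2$ are at most $M$, and $\Sigma_\Lambda\succeq I/M$. The eigenvalues of $\Sigma_F$ lie in $[1/M,M]$ with probability tending to one.
2. For a fixed $h\ge2$, uniformly in $i$ and $k$,
$$\mathbb E|\xi_{ik}|^h\le Mm^{-h/2},\qquad \mathbb E\Big|\frac1N\sum_k\Lambda_k\Lambda_k^\top\varphi_{ik}\Big|^2\le\frac Mn,\qquad \mathbb E\Big|\frac1N\sum_k\Lambda_k\zeta_{ik}\Big|^2=o\Big(\frac1n\Big).$$
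3. $N_t\ge1$, $G_t\succeq N_tI/(MN)$, $v_t=o_P(1)$, and $N_t^{-1}\sum_iW_{it}u_i^Pe_{it}=o_P(n^{-1/2})$.

These conditions bound the same kinds of sums as the general assumptions of XP, with $m$ and $n$ in place of $T$. We take the loadings to be bounded, as in Bai (2003), whereas XP bound their moments.

Call the errors *linear* if they are linear combinations of independent standardized innovations and $\sum_{s'}|\mathbb Ee_{is}e_{is'}|\le M$ for all $i,s$. Stationarity is not required.

**Proposition 1.** Suppose $m\to\infty$ and the conditions on $\Lambda$ and $G_t$ in Assumption P hold. Let the factors be i.i.d., independent of the errors, with $2h$ finite moments and a nonsingular second moment. Let the errors be linear, with innovations whose moments of order $2h$ are bounded. If the covariance matrix of the observed errors has operator norm $\lambda_W=o(\min\{Nm/n,N_t\})$, then Assumption P holds.

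## 4 Asymptotic Results

### 4.1 Asymptotic Normality

**Theorem 1.** Suppose Assumptions P.1 and P.2 hold and $(r+1)\kappa\le K\beta\to0$. There is a random invertible matrix $H$ such that
$$H^{-1}\hat\Lambda_j-\Lambda_j=u_j^P+o_P(n^{-1/2}),\qquad \|\hat\Lambda H^{-\top}-\Lambda-u^P\|_2=o_P(n^{-1/2}).\tag{3}$$
If P.3 also holds, then
$$H^\top\hat F_t-F_t=v_t-g_t+o_P(n^{-1/2}),$$
$$\hat C_{jt}-C_{jt}=F_t^\top u_j^P+\Lambda_j^\top(v_t-g_t)+o_P(n^{-1/2}).$$

For dense patterns the leading terms are those derived by XP, so their central limit assumptions give the same normal limits. For thin patterns, suppose in Proposition 1 that $h>2$ and that the errors are independent over time. Then $\sqrt n\,\Sigma_Fu_j^P$ is a sum of independent centered terms with weights $O(\sqrt n(\pi_{js}+1/T))$. Lyapunov's theorem gives a normal limit whenever its variance converges. XP also state a rate for thin patterns, which equals $m^{-1/2}$ when the overlaps are comparable. Theorem 1 improves it to $n^{-1/2}$.

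The trimming fraction requires only an upper bound $\bar\kappa\to0$ on $\kappa$, since $\beta=\sqrt{\bar\kappa}/K$ is then valid. For example, $\beta=1/(K\log N)$ covers every case in which $\kappa$ vanishes as a power of $N$.

### 4.2 The Exact Threshold

For $q\in[0,1]$ and $R=R_{N,T}\ge4$, consider the class
$$\max_i\sum_k\tau_{ik}^q\le R,\tag{4}$$
where $q=0$ counts the nonzero entries.

**Theorem 2.** Fix any sequence of patterns with $m\to\infty$ and $Nm/n\to\infty$, and let $\bar K=\min\{K,\sqrt n\}$. If
$$\frac{R\,\bar K^{1-q}\,n^{q/2}}N\to0,\tag{5}$$
then one estimator satisfies (3) along every sequence of models obeying P.1, P.2 and (4). If (5) fails, no estimator does so, already for $r=1$.

The lower bound describes the same data in two ways. In one description all errors are uncorrelated. In the other, a hidden group of units is correlated with unit $j$, and $\Lambda_j$ differs by order $n^{-1/2}$. The first description has non-Gaussian errors, so exactness refers to the moment class in P.2.

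## 5 Joint Estimator

The correction terms arise because each entry of $\tilde\Sigma$ averages over its own periods. We now evaluate each determinant within a single period, where the factors cancel exactly. In this section we condition on $(\Lambda,F,W)$, so the pattern may depend on both latent components. We set $n=T$ and $K=1$ in (1).

Let $\Phi\in\mathbb R^{T\times r}$ be a pilot estimate of the factors. Regress the observed outcomes of each unit on $\Phi$. Let $\tilde\Lambda$ be a basis for the column space of the coefficient matrix, with $\tilde\Lambda^\top\tilde\Lambda/N=I$. Define
$$\tilde G_s=\frac1N\sum_iW_{is}\tilde\Lambda_i\tilde\Lambda_i^\top,\qquad \tilde F_s=\tilde G_s^{-1}\frac1N\sum_iW_{is}\tilde\Lambda_iY_{is},\qquad \tilde D=\tilde F^\top\tilde F/T.$$
With $\Gamma(G)=G^{-1}/\det G$, the *joint estimator* runs the algorithm of Section 2.3 on the moments
$$\psi_{i\alpha}(L)=\frac{\det\tilde\Lambda_A}{r!\,T}\sum_sW_{is}W_{ks}\prod_{a\in A}W_{as}\;\Gamma(\tilde G_s)\tilde\Lambda_k\,Y_{ks}\,\Delta_{iA}(L,Y_{\cdot s}).\tag{6}$$

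**Assumption J.** There are a fixed $p>4$ and a sequence $\nu\to0$ such that the following hold.

1. $\|\Lambda\|_p,\|F\|_p,|\Lambda_j|,|F_t|\le M$ and $\Sigma_\Lambda,\Sigma_F\succeq I/M$.
2. $\mathbb Ee_{is}=0$, $\mathbb E|e_{is}|^p\le M$ and $\sum_{s'}|\mathbb Ee_{is}e_{is'}|\le M$. For all $i,k$, the covariance matrix of $(e_{is}e_{ks})_s$ has operator norm at most $M$. For all $k,s'$, those of $(e_{is})_{i,s}$, $(e_{is}e_{ks})_{i,s}$ and $(e_{is}e_{is'})_{i,s}$ have operator norm at most $\nu N$.
3. Every matrix of the form $X_{is}=\delta_i^\top F_s+\Lambda_i^\top f_s$ satisfies $\sum_{i,s}X_{is}^2\le M\sum_{i,s}W_{is}X_{is}^2$.
4. $\|(I-P_\Phi)F\|_2=o_P(1)$.

The pilot needs no rate and may use the same data. Cross-sectional regressions on any consistent loading estimate supply one, for example on the XP estimate when their assumptions hold.

To give primitive conditions, fix $d>0$. One *round of filling* sets $W_{is}=1$ wherever $(WW^\top W)_{is}\ge dNT$. Call $W$ *connected* if a bounded number of rounds fills the matrix. Since $(WW^\top W)_{is}\ge mN_s$, one round suffices for small $d$ when $m\asymp T$ and $N_s\asymp N$. Several rounds cover rotating panels such as $W_{is}=1\{|i/N-s/T|\le0.1\}$.

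Call $\Lambda$ *nondegenerate* if at most a fraction $d^{r^2}/4$ of the $r$-tuples $A$ have $\sigma_{\min}(\Lambda_A)<1/M$, and likewise for $F$. For large $M$, this holds with probability tending to one for i.i.d. draws from a law that gives no mass to any proper linear subspace.

**Proposition 2.**

1. Linear errors satisfy J.2 if their innovations have bounded $p$th moments and the covariance matrix of all errors has operator norm $o(N)$.
2. Under J.1, a connected pattern with nondegenerate $\Lambda$ and $F$ satisfies J.3, with a larger constant.
3. If J.2 holds as well, any minimizer of $\sum W_{is}(Y_{is}-L_i^\top\Phi_s)^2$ subject to $\|L\|_p,\|\Phi\|_p\le M$ satisfies J.4.

We make no claim about the cost of computing this last pilot.

**Theorem 3.** Suppose Assumption J holds and $(r+1)\kappa\le\beta\to0$. Then the joint estimator satisfies (3) with $u^O$ in place of $u^P$. Moreover,
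$$H^\top\hat F_t-F_t=v_t+o_P(T^{-1/2}),\qquad \|\hat FH-F-v\|_2=o_P(T^{-1/2}),$$
$$\hat C_{jt}-C_{jt}=F_t^\top u_j^O+\Lambda_j^\top v_t+o_P(T^{-1/2}).$$

Over the class (4), the theorem applies when $RT^{q/2}/N\to0$. For $q>0$, the proof of Theorem 2 shows that this condition is again necessary.

Transposing the panel handles serial correlation in the same way. Put
$$\kappa'=\max_s\frac1T\sum_{s'}\min\Big\{1,\sqrt N\max_i|\mathbb Ee_{is}e_{is'}|\Big\}.$$

**Corollary 1.** Suppose Assumption J holds, J.2 also holds for the transposed panel, and $(r+1)\max(\kappa,\kappa')\le\beta\to0$. Apply the joint estimator to the panel if $T\ge N$, and otherwise to its transpose with pilot $\tilde\Lambda$. Then, for a common $H$,
$$\sqrt T(H^{-1}\hat\Lambda_j-\Lambda_j-u_j^O)\to_P0,\qquad \sqrt N(H^\top\hat F_t-F_t-v_t)\to_P0.$$

The factors are therefore estimated at the rate $\sqrt N$, compared with $\sqrt{\min(N,T)}$ in XP. Suppose each unit has boundedly many correlated neighbors and serial correlation has bounded range. Then $\kappa=O(1/N)$ and $\kappa'=O(1/T)$, and $N$ and $T$ may diverge at arbitrary relative rates.

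## 6 Tests of Treatment Effects

Suppose unit $j$ is treated in a set $\mathcal T$ of $T_1\ge T/M$ periods. In those periods $W_{js}=0$ and we see $Y_{js}+\theta_s$. Let $\bar\theta$ and $\bar F$ denote averages over $\mathcal T$. Let $\hat\theta$ be the average over $\mathcal T$ of the treated outcome minus $\hat C_{js}$.

**Corollary 2.** Under the conditions of Theorem 3,
$$\hat\theta-\bar\theta=\frac1{T_1}\sum_{s\in\mathcal T}e_{js}-\bar F^\top u_j^O+o_P(T^{-1/2}).$$
If the $e_{js}$ are i.i.d. over time with variance $\sigma_j^2\ge1/M$, then
$$\frac{\hat\theta-\bar\theta}{\sigma_j\,(1/T_1+\bar F^\top B_j^{-1}\bar F/T)^{1/2}}\to_d\mathcal N(0,1).$$
The limit is unchanged if $F$ is replaced by $\hat F$ and $\sigma_j^2$ by the mean squared untreated residual.

The standard error involves only the errors of unit $j$. The test does not require knowing which controls are correlated with it.

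## 7 Conclusion

The growth condition $\sqrt T/N\to0$ can be replaced by a condition on the error covariances, capped at a level set by the overlap. Trimming attains the XP expansions under this condition, and over $\ell_q$ classes no estimator can do with less. On dense connected patterns, moments formed within periods also remove the correction terms. We leave open whether those terms can be removed at the exact threshold when the overlap is thin.

## Appendix: Proofs

### A.1 Preliminaries

The symbols $c,C$ denote positive constants, and $\eta$ a generic $o_P(1)$ scalar. An array is written $\mathsf O_i$ if its root mean square is $O_P(1)$ over each of three sets: all units, the set $\{j\}$, and the units observed at $t$. It is written $\mathsf o_i$ if these root mean squares are $o_P(1)$. These generic quantities never depend on $L$ or on the iteration. Inequalities hold on an event whose probability tends to one.

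The claims are invariant under a change of basis of the factors, so take $\Sigma_\Lambda=I$. The algorithm commutes with orthogonal rotations of $\tilde\Lambda$. We choose the rotation that minimizes $\eta_2=\|\tilde\Lambda-\Lambda\|_2$, which gives $\eta_2\le\sqrt2\|(I-P_\Lambda)\tilde\Lambda\|_2$. For each estimator we verify below that
$$\eta_2=o_P(1),\qquad\tilde\Lambda_i=\mathsf O_i,\qquad\tilde D=\Sigma_F+o_P(1).\tag{7}$$
Let $\Lambda^*=\Lambda(\tilde\Lambda^\top\Lambda/N)^{-1}=\Lambda(I+O(\eta_2))$. Every iterate satisfies $\tilde\Lambda^\top L/N=I$. Hence $\delta=L-\Lambda^*$ satisfies $\Pi\delta=\delta$.

For $x\in\mathbb R^{N\times r}$ we have the Cauchy–Binet identity
$$\frac1{r!N^r}\sum_A\det(x_A)\,\Delta_{iA}(L,y)=\det\begin{pmatrix}x^\top L/N&x^\top y/N\\L_i^\top&y_i\end{pmatrix}.\tag{8}$$
To check it, expand the right side linearly in each of its first $r$ rows and average over the permutations of $A$.

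Write $\langle\cdot\rangle$ for the average over tuples $\alpha$. Let $\langle x\rangle_\beta$ be the largest value of $\langle|x|1_{\mathcal D}\rangle$ over sets $\mathcal D$ containing at most a fraction $\beta$ of the tuples.

**Lemma 1.** Let $x_\alpha=z_\alpha+b_\alpha$, and let $\mathcal B$ contain at most a fraction $\beta$ of the tuples. The trimmed average of $x$ differs from $\langle z\rangle$ by at most $3\langle z\rangle_\beta+3\langle|b|1_{\mathcal B^c}\rangle$.

*Proof.* Let $\mathcal D$ be the discarded set. The set $\mathcal B\setminus\mathcal D$ has no more elements than $\mathcal D\setminus\mathcal B$, and its vectors are no longer. Therefore
$$|\langle x1_{\mathcal D^c}\rangle-\langle x1_{\mathcal B^c}\rangle|\le2\langle|x|1_{\mathcal D\setminus\mathcal B}\rangle.$$
Now substitute $x=z+b$ and use $|\langle z1_{\mathcal B}\rangle|\le\langle z\rangle_\beta$. ∎

For unit $i$, put $a_0=i$. Let $\mathcal B$ consist of the tuples with $\sqrt n\,\tau_{a_lk}>K$ for some $l\in\{0,\dots,r\}$. Its fraction is at most $(r+1)\kappa/K\le\beta$.

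We next bound the effect of trimming on the increments of the moments. Define
$$\omega=|\det(\tilde\Lambda_A)\tilde\Lambda_k|,\qquad\omega^0=|\det(\Lambda_A)\Lambda_k|,\qquad\omega'=|\det(\tilde\Lambda_A)\tilde\Lambda_k-\det(\Lambda_A)\Lambda_k|.$$
Hadamard's inequality and telescoping give $\langle(\omega^0)^4\rangle\le C$ and $\langle\omega'^2\rangle\le C\eta_2^2$. Since $\beta\to0$, it follows that $\langle\omega^2\rangle_\beta=o_P(1)$.

Expand $\Delta_{iA}(L,y)=\sum_{l=0}^r\operatorname{cof}_l(L)\,y_{a_l}$. Then
$$|\psi_{i\alpha}(L)-\psi_{i\alpha}(\Lambda^*)|\le C\omega\sum_l|\operatorname{cof}_l(L)-\operatorname{cof}_l(\Lambda^*)|\,y_{a_lk}.$$
For (2), $y_{ak}=|\tilde\Sigma_{ak}|$. For (6), $y_{ak}=y_ay_k$ with $y_a^2=T^{-1}\sum_sY_{as}^2$, and we use that $\tilde G_s\succeq cI$ by J.3 and (7). In both cases $(N^{-1}\sum_ky_{ik}^2)^{1/2}=\mathsf O_i$.

The $l$th cofactor involves neither the coordinate $a_l$ nor the coordinate $k$ of the tuple, so the mean square of each product in the sum factorizes. Telescoping the cofactors and applying Cauchy–Schwarz gives, for $\|\delta\|_2\le1$,
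$$\langle\psi_i(L)-\psi_i(\Lambda^*)\rangle_\beta\le\eta(|\delta_i|+\mathsf O_i\|\delta\|_2).\tag{9}$$

**Lemma 2.** Suppose (7) and the following conditions hold.

(a) $\psi_{i\alpha}(\Lambda^*)=z_{i\alpha}+b_{i\alpha}$, where $\langle z_i\rangle_\beta+\langle|b_i|1_{\mathcal B^c}\rangle=\mathsf o_i/\sqrt n$.

(b) There is a linear map $(\mathcal Jx)_i=J_ix_i-(\mathcal Kx)_i$ with $|(\mathcal Kx)_i|\le\mathsf O_i\|x\|_2$. The operator norms of all $I-\gamma J_i$ and of $\Pi(I-\gamma\mathcal J)\Pi$ are at most $1-c$. For $\delta=\Pi\delta$ with $\|\delta\|_2\le1$,
$$|\langle\psi_i(L)-\psi_i(\Lambda^*)\rangle+(\mathcal J\delta)_i|\le(\eta+C\|\delta\|_2)(|\delta_i|+\mathsf O_i\|\delta\|_2).$$

(c) $\langle z_i\rangle=(\mathcal JU)_i+\mathsf o_i/\sqrt n$ for some $U=\Pi U$ with $U_i=\mathsf O_i/\sqrt n$.

Then $\hat\Lambda_i=\Lambda_i^*+U_i+\mathsf o_i/\sqrt n$.

*Proof.* Let $x=\delta-U$, with initial value $x^0$, and put $\eta_*=\|x^0\|_2+n^{-1/2}=o_P(1)$. Apply Lemma 1 with $z_i+\psi_i(L)-\psi_i(\Lambda^*)$ in place of $z$. By (9) and (a)–(c), whenever $\|x\|_2\le\eta_*$,
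$$|\Psi_i(L)+(\mathcal Jx)_i|\le\eta(|x_i|+\mathsf O_i\|x\|_2)+\mathsf o_i/\sqrt n.$$
The update $x^+=x+\gamma\Pi\Psi(L)$ therefore satisfies
$$\|x^+\|_2\le(1-c/2)\|x\|_2+\eta/\sqrt n.$$
In particular, $\|x\|_2\le\eta_*$ holds at every step.

Row $i$ of $\Pi\Psi$ differs from $\Psi_i$ by at most $|\tilde\Lambda_i|\,\|\Psi\|_2$. Hence
$$|x_i^+|\le(1-c/2)|x_i|+\mathsf O_i\|x\|_2+\mathsf o_i/\sqrt n.$$
After $l$ steps, the two recursions give $|x_i|\le l(1-c/2)^l\,\mathsf O_i+\mathsf o_i/\sqrt n$. Take $l=\lceil\log^2T\rceil$ and recall that $n\le T$. ∎

### A.2 Proof of Theorem 1

**Step 1: The starting value.** Put $E=\bar\tau+\xi$ and $\bar\xi_i=(N^{-1}\sum_k|\xi_{ik}|^h)^{1/h}=\mathsf O_i/\sqrt m$. Since $\tau_{ik}\le M$,
$$\frac1N\sum_k\tau_{ik}\le\frac\kappa{\sqrt n}+\frac{M\kappa}K.$$
Thus $|E|/N=o_P(1)$, and Weyl's inequality gives $\tilde D\succeq cI$.

The eigenvector equation implies $(I-P_\Lambda)\tilde\Lambda=(I-P_\Lambda)E\tilde\Lambda\tilde D^{-1}/N$. Hence $\eta_2\le C\|E\Lambda/N\|_2+C\eta_2|E|/N$. By P.2,
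$$\eta_2=O_P(n^{-1/2}+\kappa/K).$$
Because $\sqrt{n/m}\le K\le n/m$, we obtain
$$\eta_2\sqrt{n/m}=o_P(1),\qquad\eta_2\sqrt K=o_P(1).\tag{10}$$
The eigenvector equation also gives $|\tilde\Lambda_i|\le C(1+\bar\xi_i)$. With the definition of $\tilde D$, this proves (7).

**Step 2: Condition (a).** The low-rank part of $\tilde\Sigma$ cancels in $\Delta_{iA}(\Lambda^*,\cdot)$. Let $z$ and $b$ be the contributions of $\xi$ and $\bar\tau$ to $\psi(\Lambda^*)$. The cofactors are bounded and $\omega\le C+\omega'$. Hölder's inequality gives
$$\langle z_i\rangle_\beta\le(\beta^{1-1/h}+\eta_2)\frac{\mathsf O_i}{\sqrt m},\qquad\langle|b_i|1_{\mathcal B^c}\rangle\le\frac{C(\kappa+\eta_2\sqrt{K\kappa})}{\sqrt n}.$$
Now $\beta^{1-1/h}\sqrt{n/m}=(K\beta)^{1-1/h}\to0$. Together with (10), this proves (a).

**Step 3: Conditions (b) and (c).** By (8), $\langle\psi_i(L)\rangle=\tilde D(\tilde\Lambda_i-L_i)$. So (b) holds with $J_i=\tilde D$ and $\mathcal K=0$.

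Let $V=\xi\tilde\Lambda\tilde D^{-1}/N$ and $U=V-\Lambda^*\tilde\Lambda^\top V/N$. Then $\Pi U=U$, and (8) gives $\langle z_i\rangle=\tilde DU_i$. Replacing $\tilde\Lambda$ by $\Lambda$ changes $V_i$ by at most $C\eta_2\bar\xi_i=\mathsf o_i/\sqrt n$. By P.2 and (7), $V_i=u_i^P+\mathsf o_i/\sqrt n$. This verifies (c).

Lemma 2 now gives $\hat\Lambda_i=H\Lambda_i+u_i^P+\mathsf o_i/\sqrt n$, where
$$H^\top=(\tilde\Lambda^\top\Lambda/N)^{-1}(I-\tilde\Lambda^\top V/N)=I+o_P(1).$$
This proves (3).

**Step 4: Factors and common components.** Write $H^{-1}\hat\Lambda_i=\Lambda_i+\delta_i$ and $u=u^P$. Let $\operatorname{av}$ and $\|\cdot\|_{(t)}$ denote the mean and root mean square over the units observed at $t$. The regression formula is
$$H^\top\hat F_t-F_t=\big[\operatorname{av}(\Lambda_i+\delta_i)(\Lambda_i+\delta_i)^\top\big]^{-1}\operatorname{av}(\Lambda_i+\delta_i)(e_{it}-\delta_i^\top F_t).$$
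It differs from $v_t-g_t$ by at most
$$C\Big\{\|\delta\|_{(t)}|v_t|+|\operatorname{av}u_ie_{it}|+\|\delta-u\|_{(t)}\big(\|e_{\cdot t}\|_{(t)}+|F_t|\big)+\|\delta\|_{(t)}^2|F_t|\Big\}.\tag{11}$$
This is $o_P(n^{-1/2})$ by Step 3 and P.3. Multiplying the two expansions gives the one for $\hat C_{jt}$. ∎

### A.3 Proof of Proposition 1

We use Theorem 2 of Whittle (1960). For independent standardized variables $\varepsilon$ with bounded moments of order $2h$, $h\ge2$, it gives
$$\mathbb E|a^\top\varepsilon|^{2h}\le C|a|^{2h},\qquad\mathbb E|\varepsilon^\top\mathsf Q\varepsilon-\operatorname{tr}\mathsf Q|^h\le C|\mathsf Q|^h.$$
If $x=\mathsf X\varepsilon$ and $y=\mathsf Y\varepsilon$, then $|\mathsf X^\top\mathsf Y|\le\|\mathsf X\|_{\rm op}|\mathsf Y|$. Hence
$$\big(\mathbb E|x^\top y-\mathbb Ex^\top y|^h\big)^{2/h}\le C\|\operatorname{Cov}x\|_{\rm op}\,\mathbb E|y|^2.\tag{12}$$

The time series of each unit has a covariance matrix of norm at most $M$. Apply these bounds conditionally on $F$, and apply the linear bound to the averages of $F_sF_s^\top$. This gives the first condition in P.2.

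For the second condition, put $A_{is}=N^{-1}\sum_k\Lambda_k\Lambda_k^\top W_{is}W_{ks}/|Q_{ik}|$. Then $|A_{is}|\le C\pi_{is}$, $\sum_sA_{is}=\Sigma_\Lambda$, and
$$\frac1N\sum_k\Lambda_k\Lambda_k^\top\varphi_{ik}=\sum_sA_{is}F_se_{is}+\sum_s\Big(A_{is}-\frac{\Sigma_\Lambda}T\Big)(F_sF_s^\top-\mathbb EF_sF_s^\top)\Lambda_i.\tag{13}$$
Its second moment is at most $C(\sum_s\pi_{is}^2+1/T)\le C/n$.

The third sum in P.2 has weights $a_{ks}=W_{is}W_{ks}/(N|Q_{ik}|)$, and $\sum_{k,s}a_{ks}^2\le1/(Nm)$. Its second moment is therefore at most $C\lambda_W/(Nm)=o(1/n)$.

Finally, $\mathbb E|v_t|^2\le C\lambda_W/N_t$. Multiply (13) by $e_{it}$ and average over the units observed at $t$. Given $F$, the variance of this average has expectation at most $C\lambda_W/(N_tn)$. Its conditional mean has expected norm at most $C\max\pi_{is}=C/n$. This proves P.3. ∎

### A.4 Proof of Theorem 2

Since $\tau_{ik}\le M$, we have $\min\{K,\sqrt n\tau_{ik}\}\le C\bar K^{1-q}n^{q/2}\tau_{ik}^q$. Thus (5) gives a vanishing upper bound on $\kappa$, and Theorem 1 applies.

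**Step 1: Two descriptions of the data.** Suppose (5) fails. Pass to a subsequence on which its left side is at least $8c$, for some $c\in(0,1)$. Set
$$\varrho=c/\bar K,\qquad\tau=\bar K/\sqrt n\le1,\qquad d=\varrho\tau=c/\sqrt n.$$
Then $\tau\varrho^{1/h}\le m^{-1/2}$ and $N\varrho\ge cNm/n\to\infty$.

Let $F_s$ and $\varepsilon_{is}$ be standard normal and let $\sigma_k$, $k\ne j$, be Bernoulli($\varrho$), all independent. Put $x_k=\tau(\sigma_k-\varrho)$ and $x_j=\sigma_j=0$. Generate
$$Y_{is}=F_s+\varepsilon_{is}+x_i\varepsilon_{js}.$$

In *Model 0* all loadings equal one, and $\sigma$ is part of the randomness of the errors. The errors are uncorrelated across units and periods, with variances at most $2$. So (4) holds.

*Model $\sigma$* conditions on $\sigma$ and uses the factor $F_s'=F_s-d\varepsilon_{js}$. Write $\varepsilon_{js}=-bF_s'+w_s$ with $b=d/(1+d^2)$, so that $w$ is independent of $F'$. The loadings and errors are
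$$\Lambda_j=1-b(1+d),\qquad e_{js}=(1+d)w_s,$$
$$\Lambda_k=1-b\tau\sigma_k,\qquad e_{ks}=\varepsilon_{ks}+\tau\sigma_kw_s\qquad(k\ne j).$$
Call $\sigma$ typical if $\sum_k\sigma_k\le2N\varrho$, which has probability tending to one. For typical $\sigma$, the row sums in (4) are at most $2+4N\varrho\tau^q\le R$.

**Step 2: The assumptions.** P.1 is immediate. The second condition in P.2 follows from (13). Given $\sigma$, the periods are independent and Gaussian with bounded variances. The conditionally centered part of $\xi_{ik}$ therefore has $h$th moment $O(m^{-h/2})$. The conditional variance of $N^{-1}\sum_k\Lambda_k\zeta_{ik}$ is at most
$$C\sum_s\mathbb E\Big[\Big(\sum_ka_{ks}\Lambda_ke_{ks}\Big)^2\,\Big|\,\sigma\Big],\tag{14}$$
with $a_{ks}$ as in Section A.3.

In a typical Model $\sigma$ we have $\sum_ka_{ks}\sigma_k\le1/n$ and $\sum_{k,s}a_{ks}\sigma_k\le2\varrho$. So (14) is at most $C/(Nm)+C\tau^2\varrho/n=o(1/n)$.

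In Model 0 the errors are uncorrelated, so (14) has expectation at most $C/(Nm)$. It remains to bound the conditional mean of $\xi_{ik}$ and of $\zeta_{ik}$. Both equal the centered version of
$$x_ix_k+x_k1\{i=j\}+x_i1\{k=j\}.$$
Here $|x_k|\le1$ and $\mathbb E|x_k|^h\le2\varrho\tau^h\le2m^{-h/2}$. So this mean has $h$th moment $O(m^{-h/2})$. Because the $x_k$ are independent and centered, its average over $k$ has variance $O(1/(Nm))$. Thus P.2 holds in both descriptions.

**Step 3: The contradiction.** Suppose an estimator satisfies (3) along all these sequences of models. The statistic $S=\hat\Lambda_j/(N^{-1}\sum_i\hat\Lambda_i)$ does not involve $H$. With bars denoting averages over units, (3) implies
$$\sqrt n(S-\Lambda_j/\bar\Lambda)=X+o_P(1),\qquad X=\sqrt n\,\Sigma_F(u_j^P-\bar u^P).$$
In each model, $X$ has mean zero and a bounded second moment by (13). The ratio $\Lambda_j/\bar\Lambda$ equals $1$ in Model 0 and $1-d+o(d)$ in a typical Model $\sigma$.

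Convergence along every sequence of typical $\sigma$ implies uniform convergence over them, so we may integrate over $\sigma$. On the common probability space this yields $X_\sigma-X_0\to_Pc$. The left side has mean zero and is uniformly integrable, which contradicts $c>0$. ∎

For the necessity statement after Theorem 3, use a complete panel, where $u^O=u^P$. Take $\varrho=1$ and $\tau=c/\sqrt T$. If $q>0$, then (4) holds along a subsequence for small $c$. Both descriptions are Gaussian and, by Proposition 2, satisfy J.1–J.3 given the factors with probability tending to one, for a suitable period $t$. Step 3 applies unchanged.

### A.5 Proof of Theorem 3

Write $u=u^O$. Applying J.3 to matrices supported on one row or one column gives $B_i,G_s\succeq cI$. Hölder's inequality then gives $N_s\ge cN$. Any array with $\mathbb Ex_i^2\le C(1+|\Lambda_i|)^2$ is therefore $\mathsf O_i$. By J.2, $\mathbb E|u_i|^2\le C/T$ and $\mathbb E|v_s|^2\le C\nu$.

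**Step 1: The starting value.** Choose the basis $\Phi=P_\Phi F$, so that $\|\Phi-F\|_2=o_P(1)$. The regression coefficient of unit $i$ has norm at most $Cy_i$ and lies within $\eta y_i$ of $\Lambda_i+u_i$. Thus $\eta_2=o_P(1)$ and $|\tilde\Lambda_i|\le Cy_i$.

Since $\mathbb Ey_i^p\le C(1+|\Lambda_i|)^p$, interpolation gives $\eta_4:=\|\tilde\Lambda-\Lambda\|_4=o_P(1)$. Also $|\tilde F_s-F_s-v_s|\le C\eta_2\|Y_{\cdot s}\|_2$, so $\|\tilde F-F\|_2=o_P(1)$. This proves (7).

**Step 2: The estimated weights.** The matrices $\Gamma(\tilde G_s)$ depend on the errors. The next lemma controls them without sample splitting.

**Lemma 3.** Let $\chi_s$ be centered, with $\operatorname{Var}(\sum_sa_s\chi_s)\le T\max_sa_s^2$ for every deterministic $a$. There is a variable $Z$ with $\mathbb EZ^2\le C$ such that, whenever $\eta_4\le c$,
$$\Big|\sum_s\Gamma(G_s)\chi_s\Big|\le Z\sqrt T,\qquad\Big|\sum_s\{\Gamma(\tilde G_s)-\Gamma(G_s)\}\chi_s\Big|\le\eta_4Z\sqrt T.$$

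*Proof.* We have $\tilde G_s-G_s=N^{-1}\sum_iW_{is}D_i$, where $D_i=\tilde\Lambda_i\tilde\Lambda_i^\top-\Lambda_i\Lambda_i^\top$ and $\|D\|_2\le C\eta_4$.

Fix an entry $f$ of $\Gamma$. It is holomorphic and bounded on a polydisc of fixed radius around each $G_s$. By Cauchy's estimates, $f(G_s+x)=\sum_{l\ge0}f_{sl}\cdot x^{\otimes l}$ with deterministic tensors whose entries are at most $C_1^{l+1}$ in absolute value. Define
$$Z_l^2=\frac1{N^l}\sum_{i_1,\dots,i_l}\Big|\frac1{\sqrt T}\sum_s\chi_sW_{i_1s}\cdots W_{i_ls}f_{sl}\Big|^2.$$
Then $\mathbb EZ_l^2\le r^{2l}C_1^{2l+2}$. By Cauchy–Schwarz, the $l$th term of $\sum_sf(\tilde G_s)\chi_s$ is at most $\sqrt TZ_l\|D\|_2^l$ in absolute value. Take $Z=C\sum_l(2rC_1)^{-l}Z_l$, summed over the entries of $\Gamma$. ∎

**Step 3: Condition (a).** The determinants $\Delta_{iA}(\Lambda^*,\cdot)$ and $\Delta_{iA}(\Lambda,\cdot)$ differ by a common factor $1+O(\eta_2)$. Split
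$$Y_{ks}\Delta_{iA}(\Lambda,Y_{\cdot s})=(\Lambda_k^\top F_s+e_{ks})\,\Delta_{iA}(\Lambda,e_{\cdot s})=\mu_s+\chi_s$$
into its mean and its centered part. Let $b$ and $z$ be their contributions to $\psi(\Lambda^*)$. With $\ell=(1+|\Lambda_k|)\prod_{l=0}^r(1+|\Lambda_{a_l}|)$, J.2 gives
$$|\mu_s|\le\ell\sum_l\tau_{a_lk},\qquad\operatorname{Var}\Big(\sum_sa_s\chi_s\Big)\le C\ell^2T\max_sa_s^2.$$
Hölder's inequality with exponents $4,4,2$ yields $\langle|b_i|1_{\mathcal B^c}\rangle\le C(1+|\Lambda_i|)\sqrt{\kappa/T}$.

Apply Lemma 3 to $\chi_s/(C\ell)$ times the indicators in (6). It gives $|z_{i\alpha}|\le\omega Z_{i\alpha}/\sqrt T$ with $\mathbb EZ_{i\alpha}^2\le C\ell^2$. Thus $\langle Z_i^2\rangle^{1/2}=\mathsf O_i$, and Cauchy–Schwarz gives $\langle z_i\rangle_\beta=\mathsf o_i/\sqrt T$.

**Step 4: Condition (b).** Let $X_s=\tilde G_s^{-1}N^{-1}\sum_kW_{ks}\tilde\Lambda_kL_k^\top$. By (8),
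$$\langle\psi_i(L)\rangle=\frac1T\sum_sW_{is}\tilde F_s\big\{Y_{is}\det X_s-L_i^\top\operatorname{adj}(X_s)\tilde F_s\big\}.$$
At $L=\Lambda^*$ we have $X_s=I+O(\eta_2)$. Moving to $L$ changes $X_s$ by $E_s+O(\eta_2\|\delta\|_2)$, where
$$E_s=G_s^{-1}\frac1N\sum_kW_{ks}\Lambda_k\delta_k^\top,\qquad|E_s|\le C\|\delta\|_2.$$
These bounds are uniform in $s$. At the identity, the derivatives of the determinant and the adjugate in direction $E$ are $\operatorname{tr}E$ and $(\operatorname{tr}E)I-E$.

Expand both polynomials and replace $\tilde F$ by $F$ using Cauchy–Schwarz. Up to the remainder allowed in (b), the increment of $\langle\psi_i\rangle$ is
$$-B_i\delta_i+(\mathcal K\delta)_i+\frac1T\sum_sW_{is}F_se_{is}\operatorname{tr}E_s,$$
where
$$(\mathcal K\delta)_i=\frac1{NT}\sum_{k,s}W_{is}W_{ks}(\Lambda_i^\top G_s^{-1}\Lambda_k)F_sF_s^\top\delta_k.$$
The term with $\operatorname{tr}E_s$ has norm at most
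$$\|\delta\|_2\Big(\frac1N\sum_k\Big|\frac1T\sum_sW_{is}W_{ks}e_{is}F_s\Lambda_k^\top G_s^{-1}\Big|^2\Big)^{1/2}=\frac{\mathsf O_i\|\delta\|_2}{\sqrt T}.$$
It also belongs to the remainder, so we take $J_i=B_i$.

The map $\mathcal J$ is self-adjoint, and
$$\frac1N\sum_i\delta_i^\top(\mathcal J\delta)_i=\min_f\frac1{NT}\sum_{i,s}W_{is}(\delta_i^\top F_s+\Lambda_i^\top f_s)^2.$$
This is at most $\operatorname{tr}(\Sigma_F)\|\delta\|_2^2$. By J.3 it is at least $c\|(I-P_\Lambda)\delta\|_2^2$. If $\Pi\delta=\delta$, then $\|P_\Lambda\delta\|_2\le\eta_2\|\delta\|_2$. These bounds, together with $cI\preceq B_i\preceq\Sigma_F$, give both contraction properties in (b).

**Step 5: Condition (c).** Let $z^0$ be $z$ with $\tilde\Lambda$, $\Lambda^*$ and $\tilde G_s$ replaced by $\Lambda$, $\Lambda$ and $G_s$. Lemma 3 gives
$$|z_{i\alpha}-z^0_{i\alpha}|\le C(\eta_4\omega+\omega')Z_{i\alpha}/\sqrt T.$$
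Hence $\langle z_i-z_i^0\rangle=\mathsf o_i/\sqrt T$. By (8), $\langle z_i^0\rangle$ is the centered version of
$$\frac1T\sum_sW_{is}(F_s+v_s)(e_{is}-\Lambda_i^\top v_s).$$
The product $F_se_{is}$ contributes $B_iu_i$. The two cross products have variance at most $C\nu(1+|\Lambda_i|)^2/T$ by J.2. The last product contributes
$$-\frac1N\sum_k\frac1T\sum_sW_{is}W_{ks}(\Lambda_i^\top G_s^{-1}\Lambda_k)\,v_se_{ks},$$
which obeys the same variance bound by J.2 and Minkowski's inequality. Therefore $\langle z_i\rangle=B_iu_i+\mathsf o_i/\sqrt T$.

The quantities $(\mathcal Ku)_i$ and $\Lambda^\top u/N$ are linear in the errors. Their second moments are at most $C\nu|\Lambda_i|^2/T$ and $C\nu/T$. It follows that $\tilde\Lambda^\top u/N=o_P(T^{-1/2})$. Thus $U=\Pi u$ satisfies $U_i=u_i+\mathsf o_i/\sqrt T$ and condition (c). Lemma 2 gives (3), with $H^\top=(\tilde\Lambda^\top\Lambda/N)^{-1}$.

**Step 6: The factors.** The bound (11) holds for all periods $s$ at once, with $g_s$ formed from $u^O$. By J.2 and $\max_s|F_s|\le CT^{1/p}$,
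$$\mathbb E|g_s|^2\le\frac{C\nu|F_s|^2}T,\qquad\mathbb E\Big|\frac1N\sum_iW_{is}u_ie_{is}\Big|^2\le C\Big(\frac\nu T+T^{2/p-2}\Big).$$
So $H^\top\hat F_s-F_s-v_s$ is $o_P(T^{-1/2})$, both at $s=t$ and in root mean square over $s$. The expansion of $\hat C_{jt}$ follows by multiplication. ∎

### A.6 Proof of Proposition 2

**Part 1.** The moment bound follows from Whittle's inequality for linear forms. The covariance bounds follow from (12) with $h=2$. Take $x=(e_{is})_s$ and $y=(a_se_{ks})_s$ for the time-series bound. For the others, take $x=(e_{is})_{i,s}$ and $y=(a_{is}e_{ks})_{i,s}$ or $y=(a_{is}e_{is'})_{i,s}$.

**Part 2.** Suppose $(i,s)$ is filled in the first round. The matrix with entries $W_{is'}W_{ks'}W_{ks}$, indexed by $(k,s')$, has mean at least $d$. Apply Jensen's inequality twice, as in the Kővári–Sós–Turán argument. It shows that this matrix equals one on $A\times S$ for at least a fraction $d^{r^2}$ of the pairs of $r$-tuples $(A,S)$.

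Call such a pair a *frame* if $\Lambda_A$ and $F_S$ also have smallest singular value at least $1/M$. By nondegeneracy, frames make up at least a fraction $d^{r^2}/2$ of all pairs.

For a frame, put $a=\Lambda_A^{-\top}\Lambda_i$ and $b=F_S^{-\top}F_s$. Every $X$ of the form in J.3 satisfies
$$X_{is}=X_{iS}b+a^\top X_{As}-a^\top X_{AS}b,$$
and all entries on the right are observed. Squaring and averaging over frames gives
$$X_{is}^2\le C\Big\{\frac{|F_s|^2}T\sum_{s'}W_{is'}X_{is'}^2+\frac{|\Lambda_i|^2}N\sum_kW_{ks}X_{ks}^2+\frac{|\Lambda_i|^2|F_s|^2}{NT}\sum_{k,s'}W_{ks'}X_{ks'}^2\Big\}.$$
Summing over $(i,s)$ shows that one round multiplies $\sum W_{is}X_{is}^2$ by at most a constant. There are boundedly many rounds, so J.3 follows.

**Part 3.** Let $\check C$ be the fitted matrix and $X=\check C-\Lambda F^\top$. By J.2,
$$\mathbb E\|W\odot e\|_{\rm op}^4\le\sum_{i,k}\mathbb E\Big(\sum_sW_{is}W_{ks}e_{is}e_{ks}\Big)^2\le MN^2T+T\sum_s|\operatorname{Cov}e_{\cdot s}|^2\le CN^2T^2\Big(\frac1T+\nu\Big).$$
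The matrix $X$ has rank at most $2r$ and $|X|\le C\sqrt{NT}$. Optimality therefore gives
$$\sum W_{is}X_{is}^2\le2\sum W_{is}e_{is}X_{is}=o_P(NT).$$

Draw $(i,s,A,S)$ uniformly and independently of the data. Then $W_{is}X_{is}\to_P0$. On a frame, $C_{is}=C_{iS}C_{AS}^{-1}C_{As}$, the inverse is bounded, and the entries involved are bounded in probability. The same identity holds for $\check C$ whenever $\check C_{AS}$ is invertible.

All entries on the right are observed, so continuity gives $X_{is}1\{\text{frame}\}\to_P0$. Given the data and a newly filled $(i,s)$, a frame has probability at least $d^{r^2}/2$. Hence $W_{is}X_{is}\to_P0$ also holds for the filled pattern.

After the last round, $X_{is}\to_P0$. Its $p$th moment is bounded, so $|X|^2=o_P(NT)$. Finally $|(I-P_\Phi)F\Lambda^\top|\le|X|$, which gives J.4. ∎

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, Step 1 of Section A.5 shows that $\tilde\Lambda$ is a valid pilot for the transposed panel. In the chosen orientation, Theorem 3 makes both remainders $o_P(\max(N,T)^{-1/2})$.

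For Corollary 2, J.2 shows that the average of $v_s$ over $\mathcal T$ has second moment at most $C\nu/T$. Theorem 3 then gives
$$\frac1{T_1}\sum_{s\in\mathcal T}(\hat C_{js}-C_{js})=\bar F^\top u_j^O+o_P(T^{-1/2}),$$
which is the stated expansion. Its two leading terms involve disjoint periods, and their coefficients on $e_{js}$ are $O(T^{1/p-1})$. Lyapunov's theorem gives the normal limit. The plug-in standard error is invariant to $H$. It is ratio-consistent because $\|\hat FH-F\|_2\to_P0$ and $H^{-1}\hat\Lambda_j-\Lambda_j\to_P0$. ∎
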